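\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{^{\#}}

\title{A short convergence proof for three-step alternating iterations for group monotone matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandi, Sahoo and Mishra showed that the alternating iteration formed from three proper G-weak regular splittings of a group monotone matrix converges. We prove this in a few lines, without multiplying out the iteration matrix and without Perron--Frobenius theory. The proof rests on one chain of inequalities. The same chain gives their description of the induced splitting and, for proper G-regular splittings, their comparison theorem. In both of these results, the range and null space hypotheses turn out to be redundant.
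\end{abstract}

\section{Introduction}

A real square matrix $A$ is of \emph{index one} if $\operatorname{rank}(A)=\operatorname{rank}(A^2)$; we allow $A$ to be nonsingular. Such a matrix has a \emph{group inverse} $A\g$, the only matrix $Z$ with $AZA=A$, $ZAZ=Z$ and $AZ=ZA$. If no entry of $A\g$ is negative, then $A$ is \emph{group monotone}. Following Berman and Plemmons \cite{bp}, we call a splitting $A=U-V$ \emph{proper} when $U$ has the same range and null space as $A$. Wei \cite{wei} studied the associated scheme
\begin{equation}\label{one}
x^{k+1}=U\g Vx^k+U\g b
\end{equation}
for computing $A\g b$, which solves $Ax=b$ whenever that system is consistent.

Benzi and Szyld \cite{bs} analysed iterations that alternate between two splittings, and Climent and Perea \cite{cp} generalized their method for nonsingular matrices. Mishra \cite{mishra} treated two proper splittings by means of the Moore--Penrose inverse. Nandi, Sahoo and Mishra \cite{nsm} then alternated three proper splittings $A=K-L=U-V=X-Y$ of an index one matrix, which leads to the iteration matrix
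\begin{equation}\label{H}
H=X\g Y\,U\g V\,K\g L.
\end{equation}
Their main result (Theorem 4.1, \cite{nsm}) is that the spectral radius $\rho(H)$ is less than $1$ when $A$ is group monotone and the splittings are proper G-weak regular. Assuming also that $K+X-A+YU\g L$ has the range and null space of $A$, they identify the splitting induced by $H$ (Theorem 4.2, \cite{nsm}). For proper G-regular splittings, they deduce from it that the alternating scheme is at least as fast as each individual one (Theorem 4.3, \cite{nsm}). Shekhar and Sharma \cite{ss} developed a parallel theory for splittings of type II.

The convergence proofs in \cite{mishra,nsm,ss} multiply out the product and regroup its terms into an exact formula, from which non-negativity is read off. They then bound the partial sums of a Neumann series. Here no such formula is needed. Each factor of $H$, applied to $A\g$, can only decrease it, and this gives $HA\g\le A\g-X\g$ at once. Convergence follows because a decreasing non-negative sequence has a limit. The comparison theorem follows from the same inequality, without passing through the induced splitting.

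The ingredients have precedents. Lemma \ref{id} is a rearrangement of Theorem 2.4(e) of \cite{nsm}, and it occurs in the proof of Theorem 3.3 of \cite{ss}; we include its one-line proof. Our monotone limit is a form of the classical telescoping argument for weak regular splittings, used in \cite{bs,mishra,nsm}. For nonsingular matrices, estimating a product one factor at a time against a fixed positive vector is familiar from weighted max norm arguments such as those of \cite{bfns}. We use the matrix $A\g$ in place of that vector. What this note contributes is the shorter route and the removal of hypotheses.

Section 2 fixes the background, and Section 3 contains the definitions and the one identity we need. In Section 4, Theorems \ref{conv}--\ref{comp} contain the results of \cite{nsm} with the same numbers. Section 5 gives two examples, and Section 6 concludes.

\section{Preliminaries}

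All matrices belong to $\R^{n\times n}$, and $R(M)$ and $N(M)$ are the range and null space of $M$. We use two textbook facts about the spectral radius \cite{hj}: $M^k\to0$ if and only if $\rho(M)<1$, and $\rho(M_1M_2)=\rho(M_2M_1)$. We also use that $M\g$ exists exactly when $\R^n=R(M)\oplus N(M)$, and that $MM\g=M\g M$ is then the projection on $R(M)$ along $N(M)$ \cite{cm}.

\subsection{Non-negative matrices}

Inequalities between matrices are entrywise. They are preserved under multiplication, on either side, by a non-negative matrix.

\subsection{Proper splittings}

Let $A$ be of index one and put $P=AA\g=A\g A$. If $A=U-V$ is proper, then $U$ and $A$ determine the same decomposition of $\R^n$. So $U\g$ exists and $UU\g=U\g U=P$. By the equations defining the group inverse, multiplication by $P$ on either side fixes $A$, $A\g$, $U$ and $U\g$, and hence also $V=U-A$.

\section{Proper G-regular and Proper G-weak Regular Splittings}

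The terminology is that of \cite{nsm}.

\begin{definition}
A proper splitting $A=U-V$ of an index one matrix is \emph{proper G-regular} if $U\g\ge0$ and $V\ge0$. It is \emph{proper G-weak regular} if $U\g\ge0$ and $U\g V\ge0$.
\end{definition}

The first property implies the second. The following identity needs neither.

\begin{lemma}\label{id}
Every proper splitting $A=U-V$ of an index one matrix satisfies
\[
U\g VA\g=A\g-U\g=A\g VU\g .
\]
\end{lemma}

\begin{proof}
We have $U\g(U-A)A\g=PA\g-U\g P$ and $A\g(U-A)U\g=A\g P-PU\g$, and both equal $A\g-U\g$.
\end{proof}

\section{Three-step Alternating Iterations}

Let $A=K-L=U-V=X-Y$ be proper splittings of an index one matrix. The three-step scheme obtains $x^{k+1}$ from $x^k$ by making one step of type \eqref{one} with each splitting, in the order listed. By Lemma \ref{id}, each of these steps fixes $A\g b$. Hence $x^k-A\g b=H^k(x^0-A\g b)$, with $H$ as in \eqref{H}, and the scheme converges to $A\g b$ from every $x^0$ exactly when $\rho(H)<1$. We begin with the main theorem.

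\begin{theorem}\label{conv}
Let $A$ be group monotone, and let the splittings $A=K-L=U-V=X-Y$ be proper G-weak regular. Then $\rho(H)<1$.
\end{theorem}

\begin{proof}
Since $K\g,U\g\ge0$, Lemma \ref{id} gives $K\g LA\g\le A\g$ and $U\g VA\g\le A\g$. The factors $X\g Y$, $U\g V$ and $K\g L$ are non-negative, so $H\ge0$ and
\begin{equation}\label{key}
HA\g\;\le\;X\g Y\,U\g VA\g\;\le\;X\g YA\g\;=\;A\g-X\g .
\end{equation}
Multiplying on the left by $H^k$, we obtain
\[
0\le H^kX\g\le H^kA\g-H^{k+1}A\g .
\]
Thus the non-negative sequence $H^kA\g$ is non-increasing. It therefore converges, and its successive differences tend to zero. Hence $H^kX\g\to0$, and so
\[
H^{k+1}=(H^kX\g)\,YU\g VK\g L\longrightarrow0. \qedhere
\]
\end{proof}

\begin{rem}\label{many}
The number three plays no role. Let $A=U_i-V_i$, $1\le i\le m$, be proper G-weak regular splittings of a group monotone matrix, and let $H=U_m\g V_m\cdots U_1\g V_1$. Dropping factors from the right as in \eqref{key} gives $HA\g\le A\g-U_m\g$. The rest of the proof, with $U_m$ in place of $X$, gives $\rho(H)<1$.
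\end{rem}

We turn to the induced splitting. The two conditions on $W$ below are hypotheses in \cite{nsm}; here they are part of the conclusion.

\begin{theorem}\label{ind}
Under the hypotheses of Theorem \ref{conv}, the matrix $W=K+X-A+YU\g L$ satisfies $R(W)=R(A)$ and $N(W)=N(A)$. Exactly one proper splitting $A=B-C$ has $B\g C=H$. This splitting is proper G-weak regular, and $B=KW\g X$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the set of matrices with range $R(A)$ and null space $N(A)$. In a basis adapted to $R(A)\oplus N(A)$, these are the matrices $\operatorname{diag}(M,0)$ with $M$ nonsingular. So $\mathcal G$ is a group, whose identity is $P$ and whose inversion is the group inverse. As $PH=HP=H$, the matrix $H$ has the form $\operatorname{diag}(H_1,0)$ in this basis, and Theorem \ref{conv} shows that $P-H\in\mathcal G$.

For $B\in\mathcal G$ and $C=B-A$ we have $B\g C=P-B\g A$. This equals $H$ if and only if
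\[
B\g=(P-H)A\g=A\g-HA\g ,
\]
which determines exactly one $B\in\mathcal G$. By \eqref{key}, $B\g\ge X\g\ge0$. Since $H\ge0$, the splitting is proper G-weak regular.

Finally, two applications of Lemma \ref{id} give $XHA\g K=YU\g VA\g L=Y(A\g-U\g)L$. Therefore
\[
XB\g K=(A+Y)A\g(A+L)-Y(A\g-U\g)L=A+Y+L+YU\g L=W.
\]
Hence $W\in\mathcal G$, and solving for $B$ in this group gives $B=KW\g X$.
\end{proof}

The comparison theorem does not depend on Theorem \ref{ind}.

\begin{theorem}\label{comp}
Let $A$ be group monotone, and let the splittings $A=K-L=U-V=X-Y$ be proper G-regular. Then
\[
\rho(H)\le\min\{\rho(K\g L),\,\rho(U\g V),\,\rho(X\g Y)\}<1 .
\]
\end{theorem}

\begin{proof}
A cyclic permutation of the three splittings changes neither the hypotheses nor $\rho(H)$. So it suffices to prove $\rho(H)\le\rho(T)<1$ for $T=X\g Y$. Theorem \ref{conv}, applied to three copies of $A=X-Y$, gives $\rho(T)^3<1$.

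Put $S=YX\g$. By \eqref{key} and Lemma \ref{id},
\begin{equation}\label{inter}
HA\g\le TA\g=A\g S,\qquad S\ge0 .
\end{equation}
If $H^kA\g\le A\g S^k$, then $H^{k+1}A\g\le HA\g S^k\le A\g S^{k+1}$. By induction,
\[
0\le H^kA\g\le A\g S^k=T^kA\g\qquad(k\ge1).
\]
For every $r>\rho(T)$, it follows that $(H/r)^kA\g\to0$. Multiplying on the right by $A$ and using $HP=H$, we get $(H/r)^k\to0$, that is, $\rho(H)<r$. Hence $\rho(H)\le\rho(T)$.
\end{proof}

An inequality of the form \eqref{inter} also occurs in the proof of Theorem 3.3 of \cite{nsm}, where it is tested against a Perron vector. For an earlier comparison of spectral radii that avoids Perron--Frobenius theory, see Seidman, Schneider and Arav \cite{ssa}.

The proof above uses G-regularity only for the splitting with which $H$ is compared. It also compares three steps with two, a question studied in \cite{ss} for splittings of type II under additional assumptions.

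\begin{cor}\label{two}
Assume the hypotheses of Theorem \ref{conv}.
\begin{itemize}
\item[(i)] If one of the splittings is proper G-regular and $T$ is its iteration matrix, then $\rho(H)\le\rho(T)$.
\item[(ii)] If two of the splittings are proper G-regular and $T$ is the product of their iteration matrices, in either order, then $\rho(H)\le\rho(T)$.
\end{itemize}
\end{cor}

\begin{proof}
The order in (ii) does not affect $\rho(T)$. After a cyclic permutation of the splittings, we may thus take $T=X\g Y$ in (i) and $T=X\g Y\,U\g V$ in (ii). By \eqref{key} and Lemma \ref{id}, relation \eqref{inter} holds with $S=YX\g$ and $S=YX\g\,VU\g$, respectively. The argument following \eqref{inter} now applies unchanged.
\end{proof}

\section{Numerical Examples}

The first example explains the last line of the proof of Theorem \ref{conv}, which uses that $X\g$ is a left factor of $H$.

\begin{example}
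Take $A=X=\operatorname{diag}(1,0)$ and $M=\operatorname{diag}(0,1)$. Then $M\ge0$ and $MA\g\le A\g-X\g$, but $\rho(M)=1$. So for singular $A$ this inequality alone neither forces $M^k\to0$ nor bounds the partial sums of $\sum M^k$. The proof in \cite{nsm} leaves this point implicit.
\end{example}

The second shows that G-regular cannot be replaced by G-weak regular in Theorem \ref{comp}.

\begin{example}
Take
\[
A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
K=\begin{bmatrix}2&0\\-1&3/2\end{bmatrix},\quad
U=\begin{bmatrix}3/2&-1\\0&2\end{bmatrix},\quad X=3I .
\]
All four matrices have non-negative inverses, and
\[
K^{-1}L=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\quad
U^{-1}V=\begin{bmatrix}0&0\\1/2&0\end{bmatrix},\quad
X^{-1}Y=\frac13\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
H=\frac1{12}\begin{bmatrix}0&1\\0&1\end{bmatrix}.
\]
The three splittings are proper G-weak regular, and only $A=X-Y$ is proper G-regular. The value $\rho(H)=1/12$ exceeds $\rho(K^{-1}L)=\rho(U^{-1}V)=0$. It is less than $\rho(X^{-1}Y)=2/3$, in agreement with Corollary \ref{two}. Adding a zero last row and column to each matrix gives a singular example with the same spectral radii.
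\end{example}

\section{Conclusion}

For proper G-weak regular splittings of a group monotone matrix, convergence of the alternating iteration follows from the chain \eqref{key} and a monotone limit, whatever the number of splittings. For three splittings, the same chain shows that the induced splitting is proper G-weak regular. It also shows that $\rho(H)$ is at most the spectral radius of the scheme formed from any one or two of the splittings, provided these are proper G-regular. No assumption on $K+X-A+YU\g L$ is needed.

\end{document}
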